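# COMPLEXITY OF COUNTERFACTUAL EXPLANATIONS FOR REGISTER AUTOMATA OF BOUNDED AMBIGUITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study counterfactual explanations for classifiers of sequences of rational numbers. For deterministic automata with a fixed number $k$ of registers, such explanations are known to be computable in polynomial time under Hamming distance, edit distance, and Dynamic Time Warping. With unrestricted nondeterminism, the problem is NP-hard even without registers. We show that determinism can be replaced by bounded ambiguity. If every input has at most $m$ accepting runs, counterfactual queries of size $N$ can be answered in time $N^{O((k+1)m)}$. The algorithm computes the exact distance to the set of counterfactuals and decides whether that distance is attained. It also applies to weighted register automata, to automata that guess register values, and to distances that are themselves specified by register automata. The exponent is optimal up to a constant factor, unless satisfiability of branching programs can be decided exponentially faster than by exhaustive search.

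## 1 INTRODUCTION

Formal explainability asks for explanations of a classifier that come with a mathematical guarantee, and it compares models by the complexity of producing them (Barceló et al., 2020). A *counterfactual* explanation for an input $v$ is a nearby input $w$ that is classified differently. For deterministic finite automata, finding one is essentially the correction problem of Wagner (1974). Explanations for this model are studied by Shvo et al. (2021) and Cuartas Granada et al. (2026). Numerical data such as time series call for *register automata*, which store numbers and compare them with later ones (Kaminski & Francez, 1994).

The paper *Complexity of Formal Explainability for Sequential Models*, cited below as [CFE], shows that counterfactual queries for deterministic $k$-register automata are in PTIME for fixed $k$ (its Theorem 2). This holds for Hamming distance, edit distance, and Dynamic Time Warping (DTW). The strongest later result known to us is due to Hong et al. (2025). They allow distances defined by register automata with affine costs, and find a counterfactual within any prescribed error of the optimum. Both results require a deterministic classifier. For nondeterministic finite automata, the query is already at least NP-hard ([CFE], Proposition 3).

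Between these two cases lie the *$m$-ambiguous* automata, which have at most $m$ accepting runs on each input. Even with one register and $m=1$, they recognize languages that no deterministic register automaton recognizes (Example 2). The earlier algorithms complement the classifier and then compute a shortest path. This approach fails here, since complementing an unambiguous finite automaton can require superpolynomially many states (Raskin, 2018).

Our main result is an $N^{O((k+1)m)}$-time algorithm for $m$-ambiguous $k$-register automata. The theorem of [CFE] is the deterministic subcase of $m=1$. We derive the result from an optimization theorem for *weighted* register automata, which also covers the distances of Hong et al. (2025). For weighted register automata, Bojańczyk et al. (2021) decide whether a word of nonzero weight exists. We find the infimum cost of such a word and decide whether it is attained. We also give a reduction from satisfiability indicating that the product $km$ in the exponent is necessary.

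The main new step is a structural property of optimal words. Such a word may need many distinct values. We show that it can be chosen so that, at every position, the order between past and future values is determined by the constants and a few past values. The number of these depends only on the number of registers and on $m$. The algorithm keeps track of these few values and retains a cheapest basis among the prefixes.

Several ingredients come from earlier work. Handling bounded ambiguity by counting runs goes back to Stearns & Hunt (1985). The alternating sum in Lemma 3 is modelled on the "cogs" of Bojańczyk et al. (2021); see also Yang et al. (2026). Bases of prefixes are due to Schützenberger (1961) and Tzeng (1992), and pruning by a cheapest basis follows Bodlaender et al. (2015). Lemma 2 is a variant of the vertex argument of Hong et al. (2025). All these steps are proved below in the form we need.

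**Organization:** Section 2 introduces the automata and distances. Section 3 defines the problem and states the lower bound. Section 4 contains the algorithm, and Section 5 discusses its limitations. The proofs of the lower bound and of the extension to guessing are in the appendix.

## 2 PRELIMINARIES

**Order types:** Let $E\subseteq\mathbb Q$ be finite and nonempty. Its *gaps* are the maximal intervals of $\mathbb Q\setminus E$. An *$E$-automorphism* is an increasing bijection of $\mathbb Q$ that fixes every element of $E$. By piecewise linear interpolation, any strictly increasing map on a finite set extends to an increasing bijection of $\mathbb Q$.

Two tuples have the same *$E$-type* if their entries compare in the same way with each other and with the elements of $E$. Equivalently, some $E$-automorphism maps one tuple to the other. Placing the entries one at a time shows that $D$-tuples have at most $(2|E|+2D)^D$ types.

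**Register automata:** A *$k$-register automaton* ($k$-RA) has finitely many states, an initial state, a set of final states, and registers $r_1,\dots,r_k$ that initially hold $0$. Each of its finitely many transitions has a guard and a simultaneous assignment. A guard is a Boolean combination of order comparisons between registers, rational constants, and the current input $curr$. An assignment gives each register the value of a register, a constant, or $curr$. We always count $0$ among the constants.

A *configuration* is a state together with register values. A *run* on a word is a sequence of successively enabled transitions that reads the word from the initial configuration. It is *accepting* if it ends in a final state. The automaton is *$m$-ambiguous* if no word has more than $m$ accepting runs.

In a *weighted* $k$-RA $\mathcal A$, each transition also has a rational weight. The value $\mathcal A(w)$ is the sum, over the accepting runs on $w$, of the product of the weights along the run.

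**Distances:** Let $c(a,b)$ be either $|a-b|$ or the discrete metric.

- The *Hamming distance* counts the positions at which two words of equal length differ.
- The *edit distance* is the least cost of an order-preserving partial matching of positions. A matched pair $(i,j)$ costs $c(v_i,w_j)$, and an unmatched position costs a rational $c_{\rm insdel}\ge0$.
- The *DTW distance* of two nonempty words is the least sum of $c(v_i,w_j)$ along a path from $(1,1)$ to $(|v|,|w|)$ with steps $(1,0)$, $(0,1)$, and $(1,1)$.

Distances not covered by these definitions are infinite.

**Complexity measures:** We write $N$ for the input length. Rationals, including distance thresholds, are written in binary. Numbers of registers and the ambiguity bound $m\ge1$ are written in unary.

## 3 COUNTERFACTUAL EXPLANATIONS AND THEIR COSTS

**Counterfactual explanations:** Given an automaton $\mathcal A$ and a nonempty word $v$, a *counterfactual* is a word $w$ such that $\mathcal A$ accepts exactly one of $v,w$. The *counterfactual query* asks whether some counterfactual satisfies $d(v,w)\le\theta$ for a given threshold $\theta$. Let $\delta$ be the infimum of $d(v,w)$ over all counterfactuals. The answer is positive exactly when $\delta<\theta$, or when $\delta=\theta$ and the infimum is attained.

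**Example 1.** Take $v=(0,2)$ and DTW with $c(a,b)=|a-b|$. If the counterfactuals are the words $(x,x)$ with $0<x<2$, then all of them attain $\delta=2$. None of them uses a letter of $v$. If they are the words $(x,y)$ with $0<y<x<2$, then again $\delta=2$, but none attains it. $\square$

**Cost automata:** We treat the three distances together. A *cost automaton* $\mathcal T$ is a register automaton in which every transition $t$ is either *visible* or *hidden* and carries a rational affine function $\chi_t$. We require $\chi_t(curr)\ge0$ whenever the guard of $t$ holds. Taking $t$ on the number $x$ costs $\chi_t(x)$, and costs add up along a run. The *output* of a run is the word read by its visible transitions. The ambiguity of $\mathcal T$ is unrestricted.

**Lemma 1.** *For each of the three distances $d$ and each $v$, one can construct in polynomial time a one-register cost automaton in which the least cost of an accepting run with output $w$ is $d(v,w)$.*

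*Proof.* Let $n=|v|$. The states are $0,\dots,n$, with $0$ initial and $n$ final. A charge of $c(v_i,curr)$ is implemented by two affine transitions whose guards compare $curr$ with $v_i$.

For Hamming distance, use visible transitions $i-1\to i$ charged by the discrete metric. For edit distance, use visible transitions $i-1\to i$ of cost $c(v_i,curr)$, together with hidden transitions $i-1\to i$ and visible loops of cost $c_{\rm insdel}$.

For DTW, use visible transitions $i-1\to i$ and $i\to i$ for $i\ge1$, all of which set $r_1:=curr$. For $i\ge2$, add a hidden transition $i-1\to i$ with guard $curr=r_1$. Every transition into $i$ costs $c(v_i,curr)$. Accepting runs with output $w$ then correspond to warping paths of the same cost. $\square$

**Negative results:** The following reduction limits the running time one can hope for. A *branching program* is a layered directed acyclic graph with a source, a sink, and a Boolean literal on each edge. It is *satisfiable* if some assignment makes all literals on some source-to-sink path true. CNF formulas of arbitrary clause width are a special case.

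**Proposition 1.** *Fix one of the three distances, numbers $k,m$ with $t:=\max(k,1)\cdot m\ge2$, and $0<\epsilon\le1$. Suppose that counterfactual queries for $m$-ambiguous $k$-RA can be answered in time $O(N^{t-\epsilon})$. Then satisfiability of branching programs with $n$ variables and $s$ edges can be decided in time $2^{(1-\epsilon/t)n}(s+n)^{O(1)}$.*

The proof is in Appendix A. MIT Hardness Group et al. (2026) report that such a speed-up remains open even for CNF formulas of unbounded width, despite the recent algorithms for bounded width. Note that $(k+1)m\le2t$.

## 4 NONDETERMINISTIC MODELS FOR COUNTERFACTUAL QUERIES

### 4.1 REGISTER AUTOMATA OF BOUNDED AMBIGUITY

**Example 2.** A standard data language expresses the signal "the latest price has occurred before". A 1-RA recognizes it by storing the value at a nondeterministically chosen position, skipping values different from it, and accepting if its next occurrence ends the word. This automaton is 1-ambiguous.

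No deterministic $k$-RA recognizes the signal. After reading $k+1$ distinct non-constant values, it has not stored one of them, and it cannot distinguish that value from a sufficiently close fresh one.

The word $10,12,11,12$ is accepted, and $10,12,11,12+\epsilon$ is a counterfactual for every $\epsilon>0$. Under DTW with $c(a,b)=|a-b|$, the infimum is thus $0$. It is not attained, since repeating letters of this word preserves acceptance. $\square$

**Theorem 1.** *Let $\mathcal A$ be an $m$-ambiguous $k$-RA, and let $d$ be Hamming distance, edit distance, or DTW. In time $N^{O((k+1)m)}$ one can compute $\delta$, decide whether it is attained, and answer the counterfactual query, returning a counterfactual within the threshold if one exists. In particular, these tasks are in PTIME for fixed $k$ and $m$.*

We prove the following more general statement.

**Theorem 2.** *Let $\mathcal A$ be a weighted $k$-RA, $B$ a set of $m\ge1$ rationals, and $\mathcal T$ a cost automaton with $\ell\ge1$ registers. Let $C_0$ be the set of constants in the guards and assignments of both automata, and put $D=km+\ell$. Call an accepting run of $\mathcal T$ feasible if its output $w$ satisfies $\mathcal A(w)\notin B$. In time*
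$$N^{O(m)}\,(|C_0|+D)^{O(D)}\ \le\ N^{O((k+1)m+\ell)}$$
*one can:*

1. *compute the infimum $\delta\in\mathbb Q\cup\{\infty\}$ of the costs of feasible runs;*
2. *decide whether a feasible run of cost $\delta$ exists, and if so return one;*
3. *given a rational $\theta>\delta$, return a feasible run of cost less than $\theta$.*

To obtain Theorem 1, give every transition weight $1$, so that $\mathcal A(w)$ counts accepting runs. Compute $\mathcal A(v)$ by dynamic programming over the $N^{O(k+1)}$ configurations whose registers hold constants or letters of $v$. Take $B=\{0\}$ if $v$ is rejected, and $B=\{1,\dots,m\}$ otherwise. Then $w$ is a counterfactual exactly when $\mathcal A(w)\notin B$. Lemma 1 supplies $\mathcal T$.

*Proof of Theorem 2.* We first express feasibility by a single weighted automaton and reduce the three tasks to finding minima. We then restrict the shape of a minimizer and search for one of that shape.

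**The product automaton:** A *trace* is any sequence $\rho=(t_1,x_1)\cdots(t_j,x_j)$ of transitions of $\mathcal T$ paired with rationals. Write
$$\operatorname{val}(\rho)=\{x_1,\dots,x_j\},\qquad \operatorname{cost}(\rho)=\sum_i\chi_{t_i}(x_i).$$
Automorphisms act on traces and configurations through their values.

For each $b\in B$, take a copy of $\mathcal A$ and give its initial state the initial weight $1$. Add a separate final state with initial weight $-b$ and an unconditional loop of weight $1$. This copy computes $\mathcal A(w)-b$.

Let $\mathcal P$ be the product of $\mathcal T$ and these $m$ copies. On the letter $(t,x)$, its $\mathcal T$-component must take $t$ on $x$. The copies read $x$ if $t$ is visible, and stay idle otherwise. Weights multiply, and a state is final if all its components are final. Hence
$$\mathcal P(\rho)=\prod_{b\in B}(\mathcal A(w)-b)$$
if $\rho$ is an accepting run of $\mathcal T$ with output $w$, and $\mathcal P(\rho)=0$ otherwise. So $\rho$ is feasible exactly when $\mathcal P(\rho)\ne0$. The automaton $\mathcal P$ has $D$ registers and size $N^{O(m)}$. Let $S$ be its set of states.

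For a configuration $\kappa$ of $\mathcal P$, let $\alpha_\rho(\kappa)$ be the total weight, including initial weights, of the runs on $\rho$ that end in $\kappa$. Let $\beta_\sigma(\kappa)$ be the total weight of the paths on $\sigma$ from $\kappa$ to a final state. Then
$$\mathcal P(\rho\sigma)=\sum_\kappa\alpha_\rho(\kappa)\,\beta_\sigma(\kappa),\tag{1}$$
and $\alpha_\rho(\kappa)=0$ unless all register values of $\kappa$ lie in $C_0\cup\operatorname{val}(\rho)$. Every $C_0$-automorphism $g$ preserves guards and assignments, so
$$\alpha_{g\rho}(g\kappa)=\alpha_\rho(\kappa),\qquad\beta_{g\sigma}(g\kappa)=\beta_\sigma(\kappa).\tag{2}$$
In particular, $g$ preserves feasibility.

**From an infimum to a minimum:** Let $\operatorname{rd}(x)$ be the element of $C_0$ nearest to $x$, with ties broken downwards. The *rounded cost* of a trace is $\operatorname{rcost}(\rho)=\sum_i\chi_{t_i}(\operatorname{rd}(x_i))$.

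**Lemma 2.** *(a) Let $\rho$ be feasible and let $\eta\in(0,1]$ be rational. Replacing each value $x$ by $(1-\eta)\operatorname{rd}(x)+\eta x$ gives a feasible trace of cost $(1-\eta)\operatorname{rcost}(\rho)+\eta\operatorname{cost}(\rho)$.*

*(b) If a feasible trace exists, then $\operatorname{rcost}$ has a minimum over the feasible traces, and this minimum is $\delta$.*

*Proof.* The replacement in (a) is strictly increasing and fixes $C_0$, so it preserves feasibility. The cost formula holds because each $\chi_t$ is affine.

Letting $\eta\to0$ gives $\operatorname{rcost}(\rho)\ge\delta\ge0$ for every feasible $\rho$. Rounded costs are sums of numbers from a fixed finite set of rationals, so they have a common denominator. The minimum in (b) therefore exists.

It remains to find, for each feasible $\rho$, a feasible trace of rounded cost at most $\operatorname{cost}(\rho)$. For rational $\tau\in(0,1)$, let $g_\tau$ be a $C_0$-automorphism that sends $a+\tau(b-a)$ to $(a+b)/2$ for every bounded gap $(a,b)$ of $C_0$. Consider a letter $(t,x)$ of $\rho$.

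- If $x\in C_0$, then $\operatorname{rd}(g_\tau x)=x$.
- If $x$ lies in a bounded gap $(a,b)$, then $\operatorname{rd}(g_\tau x)$ equals $b$ for $\tau<(x-a)/(b-a)$, and equals $a$ otherwise. This step function has average $x$ over $(0,1)$.
- If $x$ lies in an unbounded gap, then $\operatorname{rd}(g_\tau x)$ is its finite endpoint $a$. By (2), the letter $(t,x')$ occurs in a feasible trace for every $x'$ in that gap. The affine function $\chi_t$ is thus nonnegative on the whole gap, which forces $\chi_t(a)\le\chi_t(x)$.

So $\operatorname{rcost}(g_\tau\rho)$ is a step function of $\tau$ with average at most $\operatorname{cost}(\rho)$. Some rational $\tau$ gives the required trace. $\square$

Let $C$ consist of $C_0$ and the midpoints of its bounded gaps. From now on, $\gamma$ is either $\operatorname{cost}$ or $\operatorname{rcost}$. In both cases $\gamma$ is a sum over letters, and the contribution of $(t,x)$ is affine in $x$ on each gap of $C$.

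Call a feasible trace *optimal* if it minimizes $\gamma$ over all feasible traces and is shortest among the minimizers. We will give a procedure that returns only feasible traces, and that returns a minimizer whenever one exists. Lemmas 3–5 assume that one exists.

**Optimal traces with few anchors:** Put $Y(\rho)=C\cup\operatorname{val}(\rho)$. To obtain the *anchors* of a pair of traces $(\rho,\sigma)$, round each value of $\sigma$ up to $Y(\rho)\cup\{\infty\}$ and discard $C$ and $\infty$:
$$\operatorname{An}(\rho,\sigma)=\Big\{\min\{y\in Y(\rho)\cup\{\infty\}:y\ge z\}\ :\ z\in\operatorname{val}(\sigma)\Big\}\setminus(C\cup\{\infty\}).$$

**Lemma 3.** *(a) Every $C$-automorphism maps optimal traces to optimal traces.*

*(b) Some optimal trace satisfies $|\operatorname{An}(\rho,\sigma)|\le D$ for each of its factorizations $\rho\sigma$.*

*Proof.* (a) Let $\rho$ be optimal and let $g$ be a $C$-automorphism. The map $x\mapsto x+\lambda(g(x)-x)$ fixes $C$. For some $\epsilon>0$, it is strictly increasing on the finite set $Y(\rho)$ for all rational $\lambda\in(-\epsilon,1]$. The resulting traces are feasible, and each value stays in its gap of $C$. Their $\gamma$-value is therefore affine in $\lambda$. It is minimal at the interior point $\lambda=0$, so it is constant. Taking $\lambda=1$ proves (a).

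(b) An *inversion* of a trace is a pair of positions $i<j$ with $x_i\ge x_j$. Choose an optimal trace with the fewest inversions. Suppose that one of its factorizations $\rho\sigma$ has distinct anchors $y_0,\dots,y_D$. Let $p_i$ be the predecessor of $y_i$ in $Y(\rho)\cup\{-\infty\}$. By the definition of anchors, there is $z_i\in\operatorname{val}(\sigma)$ with $p_i<z_i\le y_i$.

If all occurrences of $y_i$ in $\rho$ move together within their gap of $C$, then $\gamma(\rho)$ changes affinely, with some slope $s_i$. Choose a new position $y_i'$ as follows.

- If $s_i\ge0$, take any rational $y_i'\in(p_i,z_i)$.
- If $s_i<0$, take $y_i'=y_i+\epsilon$. Here $\epsilon>0$ is smaller than every distance between distinct numbers among $Y(\rho)$ and the points chosen in the first case.

For $I\subseteq\{0,\dots,D\}$, send $y_i$ to $y_i'$ for $i\in I$ and fix the rest of $Y(\rho)$. This map is strictly increasing, so it extends to a $C$-automorphism $g_I$. We apply $g_I$ to the prefix only. By (1) and (2),
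$$\sum_I(-1)^{|I|}\,\mathcal P\big((g_I\rho)\sigma\big)=\sum_\kappa\alpha_\rho(\kappa)\sum_I(-1)^{|I|}\beta_\sigma(g_I\kappa).$$
A configuration $\kappa$ with $\alpha_\rho(\kappa)\ne0$ holds at most $D$ values, all from $Y(\rho)$. It therefore omits some $y_i$. Adding $i$ to $I$ does not change $g_I\kappa$, so the terms of the inner sum cancel in pairs.

The left-hand side is thus zero, while its term for $I=\emptyset$ is nonzero. Consequently $(g_I\rho)\sigma$ is feasible for some $I\ne\emptyset$. Its $\gamma$-value differs from the minimum by $\sum_{i\in I}s_i(y_i'-y_i)$. Every summand is nonpositive, and it is negative if $s_i<0$. By minimality, all $y_i$ with $i\in I$ have moved downwards, and the new trace is optimal.

The inversions inside the prefix and inside the suffix are unchanged. Lowering prefix values creates no inversion between the two parts. For $i\in I$, it removes the inversion between an occurrence of $y_i$ in $\rho$ and an occurrence of $z_i$ in $\sigma$. This contradicts the choice of the trace. $\square$

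**Summaries of prefixes:** A *marked trace* is a pair $(\rho,H)$ with $H\subseteq\operatorname{val}(\rho)\setminus C$ and $|H|\le D$. Write $E=C\cup H$. The *summary* of $(\rho,H)$ is a vector with one entry for each state of $\mathcal P$ and each $E$-type of register values. That entry is the sum of $\alpha_\rho(\kappa)$ over the configurations $\kappa$ of this state and type. A summary has at most $|S|(2|C|+4D)^D$ entries, and its entries at final states add up to $\mathcal P(\rho)$.

To compare summaries, we put marked traces in a normal form. The *separator* of a bounded gap of $E$ is its midpoint. The separator of an unbounded gap is its point at distance $1$ from the finite endpoint. A number is *low* if it lies in $E$ or below the separator of its gap. It is *high* if it lies in $E$ or above that separator.

Fix $D$ equally spaced *slots* in each gap of $C$. We call $(\rho,H)$ *normal* if the elements of $H$ in each gap of $C$ occupy its lowest slots, and all values of $\rho$ are low. Any marked trace can be *normalized* by a $C$-automorphism: move the marks to their slots, and space the other values evenly below the new separators, in their original order.

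A normal set $H$ is determined by a multiset of at most $D$ gaps of $C$, so there are at most $(|C|+2)^D$ such sets. Put
$$\Lambda=(|C|+2)^D\cdot|S|\,(2|C|+4D)^D.$$

A marked trace $(\rho,H)$ is *promising* if it has a *completion*, that is, a trace $\sigma$ such that:

- (i) $\rho\sigma$ is optimal;
- (ii) $\operatorname{An}(\rho,\sigma)\subseteq H$;
- (iii) $|\operatorname{An}(\rho\sigma_1,\sigma_2)|\le D$ whenever $\sigma=\sigma_1\sigma_2$.

Condition (ii) says that each value of $\sigma$ either lies in $E$ or exceeds all values of $\rho$ in its gap of $E$. Anchors commute with $C$-automorphisms, so by Lemma 3(a) normalization preserves being promising.

**Lemma 4.** *Let $(\rho,H)$ be normal and promising. Suppose that its summary is a linear combination of the summaries of normal marked traces $(\rho_i,H)$ with $\gamma(\rho_i)\le\gamma(\rho)$. Then some $i$ satisfies $\gamma(\rho_i)=\gamma(\rho)$ and $|\rho_i|\ge|\rho|$. If this $i$ has $|\rho_i|=|\rho|$, then $(\rho_i,H)$ is promising.*

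*Proof.* Let $\sigma$ be a completion. By (ii), a $Y(\rho)$-automorphism makes all values of $\sigma$ high. It fixes $\rho$, and the image of $\sigma$ is still a completion. We may thus assume that all values of $\sigma$ are high.

Two tuples of low numbers with the same $E$-type now have the same $(E\cup\operatorname{val}(\sigma))$-type. By (2), on configurations with low values, $\beta_\sigma$ depends only on the state and the $E$-type. By (1), a single linear function therefore maps the summary of every normal $(\rho',H)$ to $\mathcal P(\rho'\sigma)$.

Since $\mathcal P(\rho\sigma)\ne0$, some $\rho_i\sigma$ is feasible. Optimality of $\rho\sigma$ gives $\gamma(\rho_i)=\gamma(\rho)$ and $|\rho_i|\ge|\rho|$. If the lengths agree, then $\rho_i\sigma$ is optimal.

It remains to check (ii) and (iii). Let $\sigma=\sigma_1\sigma_2$ and $z\in\operatorname{val}(\sigma_2)$, and let $(\rho',H)$ be normal. The set $Y(\rho')$ contains $E$ and consists of low numbers, while $z$ is high. So the least $y\ge z$ in $Y(\rho'\sigma_1)\cup\{\infty\}$ is the least such $y$ in $E\cup\operatorname{val}(\sigma_1)\cup\{\infty\}$. This does not depend on $\rho'$. All anchor sets in (ii) and (iii) are therefore the same for $\rho_i$ as for $\rho$. $\square$

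**Lemma 5.** *Optimal traces have length less than $\Lambda$.*

*Proof.* Take the trace of Lemma 3(b). Mark each of its prefixes with its anchors against the remaining suffix, and normalize the result. All these marked traces are promising, and their lengths are distinct.

Sort those with the same set of marks by $\gamma$, breaking ties by length. If one summary were in the span of the earlier ones, Lemma 4 would give an earlier trace with the same $\gamma$-value and at least the same length. This is impossible. So the summaries in each group are linearly independent, and there are at most $\Lambda$ prefixes in total. $\square$

**The algorithm:** A *successor* of a normal marked trace $(\rho,H)$ is obtained in three steps.

1. Choose a transition $t$ of $\mathcal T$ and a number $x$. The choices for $x$ are the elements of $E$ and one fixed high point in each gap of $E$.
2. Choose $H'\subseteq(H\cup\{x\})\setminus C$ with $|H'|\le D$.
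3. Normalize $(\rho\,(t,x),H')$.

We compute sets $K_0,\dots,K_{\Lambda-1}$, starting from $K_0=\{(\varepsilon,\emptyset)\}$, where $\varepsilon$ is the empty trace. To obtain $K_{j+1}$, list all successors of the members of $K_j$ and group them by their marks. Scan each group in nondecreasing order of $\gamma$. Keep a marked trace if its summary is outside the span of those already kept in its group. At the end, return a feasible trace of least $\gamma$-value from all the $K_j$, if there is one.

Suppose that optimal traces exist and have length $L$. We show that $K_j$ has a promising member for every $j\le L$. For $j=0$, this is Lemma 3(b).

Let $j<L$, and let $(\rho,H)\in K_j$ have the completion $(t,z)\sigma'$. By (ii), $z$ has the same $Y(\rho)$-type as one of the numbers $x$ in Step 1. After applying a $Y(\rho)$-automorphism to the completion, we may assume $z=x$.

Put $H'=\operatorname{An}(\rho\,(t,x),\sigma')$. Each element of $H'$ is either $x$ or an anchor of $(\rho,(t,x)\sigma')$. Hence $H'\subseteq(H\cup\{x\})\setminus C$, and $|H'|\le D$ by (iii). The corresponding successor is promising. Either it is kept, or its summary is spanned by those of kept traces with the same marks, the same length, and no greater $\gamma$-value. In the second case, one of those traces is promising by Lemma 4. This completes the induction.

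By Lemma 5, the algorithm reaches $K_L$. A promising member of $K_L$ has an empty completion, so it is optimal. The algorithm therefore returns a minimizer.

**Running time:** The summary of a successor can be computed from the summary of $(\rho,H)$. Since $x$ is high, all configurations with low values and a given state and $E$-type have the same $(E\cup\{x\})$-type. They enable the same transitions on $(t,x)$. Each such transition takes them to configurations of a single state and $(C\cup H')$-type, which can be found from one representative. Multiplying the old entries by the transition weights and adding gives the new summary. Normalization only renames its coordinates.

Each $K_j$ has at most $\Lambda$ members. Each member has at most $N(2|C|+2D+1)2^{D+1}$ successors. Normalization recomputes all values from $C$, so their bit length is polynomial in $N$ and $\log\Lambda$.

Let $Z$ be a common denominator of the weights of $\mathcal P$, and let $U$ be the sum of their absolute values. A summary entry for a trace of length $j$, multiplied by $Z^{j+1}$, is an integer of absolute value at most $(ZU)^{j+1}$. All steps, including Gaussian elimination, thus take time polynomial in $N$, $\Lambda$, and the size of $\mathcal P$. This is the claimed bound.

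Finally, run the algorithm with $\gamma=\operatorname{rcost}$. By Lemma 2(b), it returns nothing exactly when $\delta=\infty$, and otherwise returns a feasible $\rho$ with $\operatorname{rcost}(\rho)=\delta$. This proves item 1. Lemma 2(a), applied with $\eta(\operatorname{cost}(\rho)-\delta)<\theta-\delta$, proves item 3. For item 2, run the algorithm with $\gamma=\operatorname{cost}$. It returns a trace of cost $\delta$ exactly when the infimum is attained. $\square$

**Remark.** In Theorem 1, answering the query requires the ambiguity bound only for words within distance $\theta$ of $v$. For an arbitrary $k$-RA and any $m$, the algorithm finds a counterfactual in that range, correctly reports that there is none, or finds a word in that range with more than $m$ accepting runs.

### 4.2 EXTENSIONS

**Adding outputs and votes:** With $B=\{\mathcal A(v)\}$, Theorem 2 finds the distance to the inputs on which a weighted $k$-RA changes its value. It also covers a majority vote of $m$ unambiguous $k$-RA. Their disjoint union counts the votes, and $B$ is the set of counts that give the same verdict as $v$.

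**Adding other costs:** Once $v$ is fixed, a two-head accumulator automaton of Hong et al. (2025) becomes a cost automaton. The position in $v$ is kept in the state. A visible transition of cost zero loads each letter of $w$ into an extra register, and hidden transitions reread that register to simulate the original steps. Theorem 2 thus extends their polynomial-time robustness check to all the classifiers above. A product with $\mathcal T$ can also restrict the counterfactuals to the language of any register automaton with a fixed number of registers, whatever its ambiguity.

**Adding guessing:** In a $k$-RA *with guessing*, a transition carries a Boolean combination of comparisons between the old registers, the new registers, constants, and $curr$. The new registers may take any values that satisfy it. Runs that differ in their register values count as different runs.

**Proposition 2.** *Theorem 1 holds, with the same time bound, for $m$-ambiguous $k$-RA with guessing.*

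See Appendix B for the proof.

## 5 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

**Summary and Discussion:** Counterfactual queries for register automata are solvable in polynomial time when the number of registers and the ambiguity are fixed. The exponent is $O((k+1)m)$, and Proposition 1 gives a conditional lower bound of the same order. We have not optimized the constant in the exponent, and we claim no speed-up over shortest-path methods on deterministic automata. Our proof uses affine letter costs, so it does not cover DTW with squared differences.

**Future work:** Three questions remain. What is the best constant in the exponent? Can squared costs be handled in polynomial time for fixed $k$ and $m$? Can register automata of small ambiguity be extracted from trained networks, as Hong et al. (2025) do for deterministic ones?

## REFERENCES

[CFE] *Complexity of Formal Explainability for Sequential Models.* Manuscript.

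P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.

H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 2015.

M. Bojańczyk, B. Klin, and J. Moerman. Orbit-finite-dimensional vector spaces and weighted register automata. *LICS*, 2021. arXiv:2104.02438.

J. Cuartas Granada, A. Ignatiev, and P. J. Stuckey. A formal framework for the explanation of finite automata decisions. arXiv:2602.13351, 2026.

C.-D. Hong, H. Jiang, A. W. Lin, O. Markgraf, J. Parsert, and T. Tan. Synthesis and verification of register automata over data sequences. arXiv:2511.19100, 2025.

M. Kaminski and N. Francez. Finite-memory automata. *Theoretical Computer Science*, 1994.

G. Karakostas, R. J. Lipton, and A. Viglas. On the complexity of intersecting finite state automata and NL versus NP. *Theoretical Computer Science*, 2003.

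MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

M. Raskin. A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton. *ICALP*, 2018.

M. P. Schützenberger. On the definition of a family of automata. *Information and Control*, 1961.

M. Shvo, A. C. Li, R. Toro Icarte, and S. A. McIlraith. Interpretable sequence classification via discrete optimization. *AAAI*, 2021.

R. E. Stearns and H. B. Hunt III. On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata. *SIAM Journal on Computing*, 1985.

W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 1992.

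R. A. Wagner. Order-n correction for regular languages. *Communications of the ACM*, 1974.

J. Yang, M. Bojańczyk, and B. Klin. The finite length property of the Rado graph and friends. *LICS*, 2026. arXiv:2605.21681.

## APPENDIX

## A PROOF OF PROPOSITION 1

We split the variables into blocks, as in Pătraşcu & Williams (2010), and divide the checking among several automata, as in Karakostas et al. (2003).

Pad the variables and split them into $t$ blocks of size $\lceil n/t\rceil$. Number the assignments of each block by $1,\dots,R$, where $R=2^{\lceil n/t\rceil}$. Number the edges by $1,\dots,s$, and let $h$ be the common length of the source-to-sink paths. A word $x_1\cdots x_te_1\cdots e_h$ is *well formed* if every $x_i$ lies in $\{1,\dots,R\}$ and the $e_j$ form such a path. It is *good* if, in addition, the encoded assignment makes all literals on that path true.

Divide the blocks into $m$ groups of size $\max(k,1)$. For each group, build a deterministic $k$-RA that checks the form of the word. It stores the $x_i$ of its group in its registers, or in its state if $k=0$. When an edge queries a variable of its group, it tests whether the relevant stored number satisfies the literal. With registers, this test is a disjunction of at most $R$ equalities with constants. The automaton accepts exactly when the word is ill formed or one of its tests fails.

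Each automaton has size $R(s+n)^{O(1)}$, and no transition enters its initial state. Merging the $m$ initial states gives an $m$-ambiguous $k$-RA that rejects exactly the good words.

The word $v=0^{t+h}$ is ill formed, so it is accepted. Matching positions in order shows that every well-formed word lies within distance $\theta=(t+h)\max(R,s)$ of $v$, for each of the three distances. The query is therefore positive exactly when the program is satisfiable. The instance can be built in time $R(s+n)^{O(1)}$, even with $\theta$ in unary. Since $t-\epsilon\ge1$, the total time is
$$R^{t-\epsilon}(s+n)^{O(1)}=2^{(1-\epsilon/t)n}(s+n)^{O(1)}.\qquad\square$$

## B PROOF OF PROPOSITION 2

We construct a weighted $2k$-RA $\mathcal A'$ without guessing that counts the accepting runs of $\mathcal A$. The idea of removing guesses by passing to weighted automata is due to Bojańczyk et al. (2021). Let $C_{\mathcal A}$ be the set of constants of $\mathcal A$.

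**Construction:** A *box* is a nonempty set of configurations specified by a state, a weak order on the registers, and a point or an open interval for each register. It is described by one of $N^{O(k+1)}$ finite shapes and $2k$ rational parameters, with unused parameters set to $0$. For finite nonempty $E$, the configurations of a given state and $E$-type form a box whose points and finite endpoints lie in $E$. Call these the *$E$-boxes*. They partition the configurations.

The automaton $\mathcal A'$ keeps a shape in its state and the parameters in its registers. It starts with the box containing only the initial configuration. Suppose that it holds a box $X$ and reads $x$. Let $E$ consist of $C_{\mathcal A}$, the parameters of $X$, and $x$. Define $\nu(X,x,\kappa')$ as the number of pairs of a configuration in $X$ and a transition that takes it to $\kappa'$ on $x$.

Every $E$-automorphism preserves $X$, $x$, and the transitions, so $\nu(X,x,\cdot)$ is constant on each $E$-box. The automaton moves to every $E$-box on which this number is finite and nonzero, and uses that number as the weight. The final shapes are those of singleton boxes with a final state.

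These moves depend only on the shape and on the $C_{\mathcal A}$-type of the parameters together with $x$. The new parameters are constants, old parameters, or $x$. So $\mathcal A'$ is a weighted $2k$-RA of size $N^{O(k+1)}$ with the same constants as $\mathcal A$. To compute a weight, enumerate the types of the predecessor over $E$ and the values of $\kappa'$. Each type is a singleton or infinite, and one representative decides whether it contributes. The construction thus takes time $N^{O(k+1)}$.

**Correctness:** Call a configuration *live* if a final state is reachable from it. Let $\#_u(\kappa)$ be the number of runs of $\mathcal A$ on $u$ that end in $\kappa$. This is at most $m$ when $\kappa$ is live. Let $\omega_u(X)$ be the total weight of the runs of $\mathcal A'$ on $u$ that end with the box $X$. We claim that
$$\#_u(\kappa)=\sum_{X\ni\kappa}\omega_u(X)\qquad\text{for every live }\kappa.$$
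This holds for the empty word. All predecessors of a live $\kappa'$ are live, so by induction
$$\#_{ux}(\kappa')=\sum_{X:\ \omega_u(X)>0}\omega_u(X)\,\nu(X,x,\kappa').$$
The left-hand side is finite, so every $\nu(X,x,\kappa')$ in this sum is finite. For each $X$, exactly one of the corresponding $E$-boxes contains $\kappa'$. The sum therefore equals $\sum_{X'\ni\kappa'}\omega_{ux}(X')$, which proves the claim.

The number of accepting runs on $w$ is now $\sum_X\omega_w(X)|X|$, summed over the boxes of positive weight with a final state. This number is finite, and every box is a singleton or infinite. All these boxes are thus singletons, and the sum is $\mathcal A'(w)$.

Apply Theorem 2 to $\mathcal A'$ as in the derivation of Theorem 1. The instance has size $N^{O(k+1)}$, it has $O(N)$ constants, and $D=2km+1$. The first bound of Theorem 2 gives the running time $N^{O((k+1)m)}$. $\square$
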